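# The Price of Decentralization in Principal Subspace Estimation: A Law of Memory and Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each sensor in a connected synchronous network of known topology observes one coordinate of a stream of independent real Gaussian vectors. It stores $S$ bits and communicates with its neighbors $K$ times per sample. This paper determines how well any algorithm can then estimate the $p$-dimensional principal subspace. For covariance matrices of bounded norm and prescribed eigengap, the minimax squared error on every graph is, up to absolute constants, the centralized error multiplied by $1+D/(SK)$, where $D$ is the diameter. This holds at a fixed confidence level, once a node can store a $p\times p$ matrix to logarithmic precision and the sample size exceeds an explicit burn-in. A second theorem treats a single source in white noise, with sensor gains that are bounded, not vanishingly small, and known within a factor of two. For every graph and every such gain profile, it characterizes up to polylogarithmic factors the errors that the nodes can attain simultaneously. It requires at least polylogarithmic memory and a run that exceeds the diameter by a polylogarithmic factor. Both theorems rest on a bound for the Fisher information that a network can hold while distant measurements are in transit.

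**Index Terms**—Cramér–Rao bound, distributed algorithm, finite memory, minimax estimation, network flow, sensor network, subspace estimation.

## I. INTRODUCTION

The principal subspace of a sensor array is determined by correlations between its sensors. A fusion center sees a whole snapshot $\mathbf r_t\in\mathbb R^N$ at once and can use all of these correlations. In a multihop network, two entries of a snapshot cannot be multiplied until information has traveled between the sensors that took them. Meanwhile, new snapshots keep arriving.

Li, Scaglione, and Manton [1] set out to show that such a network can nevertheless perform about as well as a fusion center. They ran Oja's rule [2] with $K$ consensus iterations per sample. They bounded the bias of the mean dynamics by a multiple of $N\lambda_2^K$, where $\lambda_2$ is the second eigenvalue of the consensus matrix. On a line network, this bound is small only when $K$ is of order $N^2\log N$. This paper answers the underlying question over all algorithms: when is centralized accuracy attainable, and how much is lost when it is not?

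### A. Problem Statement

Node $i$ observes $r_t(i)$ for $t=1,\dots,T$. It has $S$ bits of memory, and $K$ rounds of communication between neighbors take place per sample. At the end, node $i$ must output the $i$th row of a matrix whose columns approximately span the principal subspace of $\mathbf R=\mathbb E[\mathbf r_t\mathbf r_t^T]$. We seek the least possible error as a function of the graph, $S$, $K$, and $T$.

### B. Previous Works

Besides [1], algorithms for data split by coordinates include decentralized power and orthogonal iterations [3]–[5] and aggregation on a tree [6]. The effect of stopping consensus early is analyzed in [7]. Nokleby and Bajwa [8] use hierarchical wireless averaging to communicate on the time scale of the measurements. These works analyze particular algorithms. The exact methods of [9], [10] concern data split by samples, where each node sees whole snapshots. The centralized minimax rate is known [11].

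The closest converse results limit the number of bits transmitted. Hadar, Liu, Polyanskiy, and Shayevitz [12] found the communication cost of estimating a correlation between two parties. Rahmani, Yassaee, and Aref [13] treated covariance matrices split by coordinates. Hop distance plays no role in these models, nor in memory lower bounds for detecting correlations in a single stream [14]. Bounded node memory has been studied for graph problems [15], and limited storage has been combined with delayed feedback in online learning [16]. We know of no earlier converse for subspace estimation in which memory and distance interact.

Several tools are borrowed. Splitting off common randomness to work at a nonzero correlation is an idea from [12]. Bounding the Fisher information of a message by its length follows [17]. Algorithm 2 is a block power method with growing blocks [18], [19]. We also use sparse covers [20], the van Trees inequality [21], and triangular dither [22].

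### C. Main Results

A measurement that is to be correlated with sensors $\rho$ hops away must be stored somewhere for about $\rho$ rounds. During that time, $\rho/K$ further samples arrive. This suggests that only a fraction $SK/\rho$ of the data can be used at range $\rho$. Lemma 3.1 shows that coding and interaction cannot remove this obstruction. Matching algorithms then give two results.

1. **The minimax law (Theorem 5.1).** Suppose that $\mathbf R\preceq\mathbf I$ has eigengap $\gamma$. Under the memory and burn-in conditions (9), the minimax error on every connected graph is of order
$$\frac{Np}{\gamma^2T}\Big(1+\frac{D}{SK}\Big).$$
The centralized rate is thus attainable exactly when $SK$ is at least of order $D$. The mixing time of the graph does not enter.

2. **The law for each signal (Theorem 4.1).** Consider one source in white noise whose gains satisfy Assumption 3. Under mild conditions on $S$ and $T$, an explicit polytope describes the attainable errors of all the nodes, up to polylogarithmic factors. On a grid with equal nominal gains, $D$ is then replaced by the radius of a ball that collects unit signal-to-noise ratio (SNR), if that radius is smaller.

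### Notation and Outline

The node set is $\mathcal N$, with $N\ge2$ elements, and $d(i,j)$ is the hop distance. $B(A,\rho)$ is the set of nodes within distance $\rho$ of $A$. The set $\partial A$ consists of the nodes *of $A$* that have a neighbor outside $A$. The matrix $\mathbf I_A$ projects onto the coordinates in $A$, $\mathbf h_A=\mathbf I_A\mathbf h$, and $\mathbf e_i$ is a coordinate vector. The letters $c,C$ denote positive absolute constants that may change from line to line. We put
$$\ell=\lceil\log_2(NKT)\rceil,$$
and a *word* is $O(\ell)$ bits.

Section II defines the model, and Section III states the information inequality. Sections IV and V treat the principal eigenvector and the principal subspace. Proofs are in the appendices.

## II. PROBLEM SETUP IN A STATIC NETWORK

*Assumption 1:* The vectors $\mathbf r_1,\dots,\mathbf r_T$ are independent, real, and Gaussian, with mean zero and covariance $\mathbf R$.

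*Assumption 2:* The graph is undirected and connected. There are $KT$ synchronous rounds, where $K\ge1$ is an integer. The value $r_t(i)$ is presented to node $i$ in round $(t-1)K+1$ only.

In an *$(S,K)$-algorithm*, node $i$ has a state $m_\tau(i)\in\{0,1\}^S$ after round $\tau$, which is initially zero. The state evolves as
$$m_\tau(i)=f_{i,\tau}\big(\{m_{\tau-1}(j):d(i,j)\le1\},\ \text{current measurement if any},\ \omega\big),\tag{1}$$
where $\omega$ denotes random coins independent of the data. The maps $f_{i,\tau}$ are arbitrary measurable maps. They may depend on the graph, on $T$, and on the class of covariances considered. Thus computation, clocks, and routing tables are free, and a link can carry a node's entire state in one round.

The lower bounds allow shared coins, and they allow the estimate to be any function of $\omega$ and of the collection $\mathbf m$ of all final states. They therefore cover slotted randomized gossip and random link failures, since a schedule independent of the data can be included in $\omega$. The algorithms use only private coins, and each node computes its output from its own final state.

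## III. INFORMATION HELD IN A NETWORK

Fix an algorithm and $\mathbf R\succ0$. Let $J_i(\mathbf v)$ be the Fisher information in $(\mathbf m,\omega)$ about $\epsilon$, at $\epsilon=0$, when the covariance is
$$\mathbf R+\epsilon(\mathbf e_i\mathbf v^T+\mathbf v\mathbf e_i^T).$$
The score is linear in $\mathbf v$, so $\sqrt{J_i}$ is a seminorm. Comparison with the Fisher information of the raw data gives
$$J_i(\mathbf v)\le 2T\,[\mathbf R^{-1}]_{i,i}\,\mathbf v^T\mathbf R^{-1}\mathbf v.\tag{2}$$
The next lemma improves on (2) when $\mathbf v$ is supported far from $i$.

**Lemma 3.1 (Holding Inequality):** Let $L\ge1$ be an integer. Let $A_0\subseteq A$ and $F$ be sets of nodes with $d(A_0,F)>2L$, and put $B=B(A_0,L)$. Suppose that $\mathbf R\succeq\nu\mathbf I_{A_0}+\boldsymbol\Sigma$, where $\nu>0$ and $\boldsymbol\Sigma\succeq0$ vanishes outside $F\times F$. If $\mathbf v_i\mathbf v_i^T\preceq\boldsymbol\Sigma$ for all $i\in A_0$, then every $(S,K)$-algorithm satisfies
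$$\sum_{i\in A_0}J_i(\mathbf v_i)\le\frac{2S}{\nu}\Big\lceil\frac{KT}{L}\Big\rceil\big(|A\cap B|+L\,|\partial A\cap B|\big).\tag{3}$$

*Proof:* See Appendix A. ∎

The two terms correspond to the two ways in which a measurement can survive for $L$ rounds. It can be stored in $A$, or it can leave through $\partial A$.

We convert information bounds into error bounds by the van Trees inequality [21]. Give the coordinates of a parameter $\boldsymbol\theta$ independent squared-cosine priors on intervals of lengths $a_i$. If $J_{ii}$ is the Fisher information about $\theta_i$, then every estimator satisfies
$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\big(\mathbb EJ_{ii}+4\pi^2/a_i^2\big)^{-1},\tag{4}$$
where the expectations include the prior. The regularity conditions hold here because, given $\omega$, there are finitely many outcomes and their probabilities are smooth in $\mathbf R\succ0$.

Both algorithms first quantize each measurement independently [22]. Write $r=k+u$ with $k\in\mathbb Z$ and $|u|\le1/2$. Set $\tilde r=k\pm1$ with probabilities $(1/2\pm u)^2/2$, and set $\tilde r=k$ otherwise. Given $r$, the error is bounded and has mean zero and variance exactly $1/4$. Hence, for every vector $\mathbf a$,
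$$\tilde{\mathbf R}:=\mathbb E[\tilde{\mathbf r}_t\tilde{\mathbf r}_t^T]=\mathbf R+\tfrac14\mathbf I,\qquad \mathbb E(\mathbf a^T\tilde{\mathbf r}_t)^4\le C(\mathbf a^T\tilde{\mathbf R}\mathbf a)^2.\tag{5}$$
All measurement variances below are at most 5. So, except with probability $(NT)^{-3}$, every $\tilde r_t(i)$ fits in a word.

## IV. DECENTRALIZED PRINCIPAL EIGENVECTOR ESTIMATION FOR A GIVEN SIGNAL PROFILE

*Assumption 3:* $\mathbf R=\mathbf I+\mathbf h\mathbf h^T$, where $\mathbf h$ lies in $\mathcal H=\prod_i[g_i,2g_i]$. The nominal gains $g_i\in[1/T,1]$ are known.

The vector $\mathbf h$ is the principal eigenvector, scaled to have length $\sqrt{\lambda_1(\mathbf R)-1}$. Node $i$ is to estimate $h_i$.

Let $\mathcal D=\{1,2,4,\dots,2^{\lceil\log_2D\rceil}\}$ be the set of *scales*, so that $|\mathcal D|\le2\ell$. The nominal SNR available within range $\rho$ of node $i$, capped at one, is
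$$\sigma_i(\rho)=\min\Big\{1,\sum_{j\in B(i,\rho)}g_j^2\Big\}.$$
A *holding plan* is an array $\varphi_{i,\rho}\in[0,1]$ such that
$$\sum_{i\in A}\varphi_{i,\rho}\le SK\Big(\frac{|A|}{\rho}+|\partial A|\Big)\quad\text{for all }A\subseteq\mathcal N,\ \rho\in\mathcal D.\tag{6}$$
One may think of $\varphi_{i,\rho}$ as the fraction of node $i$'s measurements that are kept for $\rho$ rounds. The information per sample that the plan assigns to node $i$ is
$$\mathcal I_i(\varphi)=\sum_{\rho\in\mathcal D}\varphi_{i,\rho}\,\sigma_i(\rho).$$

### A. Algorithm

The algorithm has three components. The first is the sparse cover theorem of Awerbuch and Peleg [20], with its trade-off parameter set to $\ell$.

*Property 1 (Sparse Covers):* For every integer $\rho\ge1$ there is a family of trees in the graph, each of diameter at most $4\ell\rho$, such that each node lies in at most $4\ell$ trees. Moreover, each node $i$ has a *home tree* in the family that contains $B(i,\rho)$.

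The second component computes a sum over a tree for every sample. Ordinary aggregation may make a node store its inputs until its deepest descendant has reported. The following lemma avoids this cost.

**Lemma 4.1 (Sums Without Long Buffers):** Suppose that each node of a tree of diameter $\Delta$ receives one word per round. With $O(\ell)$ words per node, the sum of the inputs of each round can be delivered to every node $i$ after a fixed lag $L_i\le5\Delta$.

*Proof:* See Appendix B-A. ∎

The third component lets a node borrow the memory of other nodes.

**Lemma 4.2 (Storage Paths):** Let $\varphi$ be a holding plan and let $\rho\in\mathcal D$. There are $O(N^2)$ weighted simple paths, possibly of length zero, such that for each node $i$:

- the paths starting at $i$ have total weight $\varphi_{i,\rho}$;
- the paths ending at $i$ have total weight at most $SK/\rho$;
- the paths that contain $i$ but do not end there have total weight at most $SK$.

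*Proof:* See Appendix B-B. ∎

Algorithm 1 runs one phase of $2n$ sampling periods for each scale $\rho$, where $n=\lfloor T/(4\ell)\rfloor$. Let $w_j$ be a power of two in $[g_j,2g_j]$. For each of the first $n$ samples of the phase, every tree $\mathcal T$ of the cover at scale $\rho$ uses Lemma 4.1 to compute
$$y_t=\sum_{j\in\mathcal T}w_j\tilde r_t(j).$$
Node $i$ relays data in all phases. It forms its own estimate in a phase $\rho$ that maximizes $\varphi_{i,\rho}\sigma_i(\rho)$, using its home tree $\mathcal T$. If $\mathcal I_i(\varphi)=0$, it outputs $g_i$.

---

**Algorithm 1: Principal Eigenvector Estimation (at node $i$, in its chosen phase)**

1. Keep each $\tilde r_t(i)$, for the first $n$ samples, independently with probability $q=c_1\varphi_{i,\rho}/\ell^2$.
2. For each kept value, draw a storage path starting at $i$ with probability proportional to its weight. Wait for a number of rounds drawn uniformly from $\{0,\dots,K-1\}$.
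3. Send the value along the path, one hop per round, until it reaches the end or has made $\lfloor L_i/2\rfloor$ hops. Let it wait there and then return, so that the trip takes exactly $L_i$ rounds.
4. Keep each arriving $y_t$ for $K$ rounds, and accumulate the sums in
$$\hat\alpha=\frac1n\sum_ty_t^2-\frac54\|\mathbf w_{\mathcal T}\|^2,\qquad\hat\beta=\frac1{qn}\sum_{t\text{ kept}}\tilde r_t(i)\,y_t-\frac54w_i.$$
5. With $\theta=\|\mathbf g_{\mathcal T}\|^2$, output the point of $[g_i,2g_i]$ nearest to $\hat\beta/\sqrt{\max\{\hat\alpha,\theta^2\}}$.

---

### B. Performance Analysis

**Theorem 4.1 (Attainable Errors):** Let Assumptions 1–3 hold.

(a) Suppose that $T\ge D$. For every $(S,K)$-algorithm there is a holding plan $\varphi$ such that, for all $i$,
$$\mathbb E(\hat h_i-h_i)^2\ge\frac{c}{\ell^3\,T\,\mathcal I_i(\varphi)+g_i^{-2}}.\tag{7}$$
Here $\mathbf h$ is drawn from the product squared-cosine prior on $\mathcal H$.

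(b) Suppose that $S\ge C\ell^3$ and $T\ge CD\ell^2$. For every holding plan $\varphi$, Algorithm 1 can be run as an $(S,K)$-algorithm such that, for all $i$ and all $\mathbf h\in\mathcal H$,
$$\mathbb E(\hat h_i-h_i)^2\le\frac{C}{\ell^{-4}\,T\,\mathcal I_i(\varphi)+g_i^{-2}}.\tag{8}$$

*Proof:* See Appendices B-C and B-D. ∎

Under the conditions of (b), the minimax value of any nonnegatively weighted sum of the nodes' errors is therefore given, up to powers of $\ell$, by a convex program over the polytope (6). For grids, the program can be solved explicitly.

**Corollary 4.1 (Grids):** Let the network be a $k$-dimensional grid with equal sides, let all $g_i$ equal $g$, and assume the conditions of Theorem 4.1(b). Put
$$\rho_0=\min\{D,g^{-2/k}\},\qquad \mathcal I^*=\frac{\min\{1,Ng^2\}}{1+\rho_0/(SK)}.$$
The minimax value of $N^{-1}\mathbb E\|\hat{\mathbf h}-\mathbf h\|^2$ is within a factor $C_k\ell^4$ of $(T\mathcal I^*+g^{-2})^{-1}$, where $C_k$ depends only on $k$.

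*Proof:* See Appendix B-E. ∎

The numerator of $\mathcal I^*$ is the order of the information available at a fusion center. A weak signal spread evenly over the grid therefore pays the full price $1+D/(SK)$, up to logarithms. At a fixed SNR per sensor, the price depends on the size of the grid only through logarithms.

*Remark:* Suppose that only the magnitudes $|h_i|$ are known to lie in $[g_i,2g_i]$. If also $T\ge C\ell/\min_ig_i^4$, then (8) still holds up to a global sign. Each node spends half of the samples correlating its measurements with those of its parent in a spanning tree. By Bernstein's inequality, all relative signs are then correct except with probability $T^{-2}$.

## V. DISTRIBUTED $p$-DIMENSIONAL SUBSPACE ESTIMATION

We now drop the white-noise model and all knowledge of the signal profile.

*Assumption 4:* $0\preceq\mathbf R\preceq\mathbf I$ and $\lambda_p(\mathbf R)-\lambda_{p+1}(\mathbf R)\ge\gamma$, where $1\le p\le N/2$ and $0<\gamma\le1/4$ are known.

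Let $\mathbf P$ and $\hat{\mathbf P}$ be the orthogonal projectors onto the principal subspace and onto its estimate. The error is
$$\mathrm{err}=\tfrac12\|\hat{\mathbf P}-\mathbf P\|_F^2.$$
For a $p$-dimensional estimate, this is the sum of the squared sines of the principal angles. Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some $(S,K)$-algorithm has $\Pr(\mathrm{err}>\varepsilon)\le10^{-3}$ for all $\mathbf R$ satisfying Assumption 4. Put
$$\eta=\min\{1,SK/D\}.$$

### A. Algorithm

Time is divided into epochs of $4\lceil D/K\rceil$ sampling periods. In each epoch, the nodes keep the first $b=\min\{\lfloor c_2S\rfloor,\lceil D/K\rceil\}$ snapshots and ignore the rest. A quantized measurement is stored in signed unary code, which takes $|\tilde r|+2$ bits. Its average cost is constant, which is why no logarithm is lost.

The kept snapshots form $k=\lceil4\ell/\gamma\rceil$ batches of sizes
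$$n_j=\Big\lfloor\frac n{2k}+\frac{\gamma n}8\Big(1-\frac\gamma4\Big)^{k-j}\Big\rfloor,\qquad n=c_3\eta T.$$
All sums are computed on a breadth-first spanning tree and broadcast back.

---

**Algorithm 2: $p$-D Subspace Estimation (node $i$ holds row $i$ of $\mathbf Q$ and of $\mathbf V$)**

1. Draw $\mathbf Q\in\mathbb R^{N\times p}$ with independent standard Gaussian entries. Round each entry to a word.
2. For $j=1,\dots,k$:
   - Set $\mathbf V=0$.
   - In successive epochs, store $b$ snapshots, compute $\mathbf y_t=\mathbf Q^T\tilde{\mathbf r}_t$ for each, and add $\tilde{\mathbf r}_t\mathbf y_t^T$ to $\mathbf V$. Stop after $n_j$ snapshots.
   - In one further epoch, compute $\mathbf V^T\mathbf V$. Set $\mathbf Q=\mathbf V(\mathbf V^T\mathbf V)^{-1/2}$ and round each entry to a word.
3. Output $\mathbf Q$.

---

### B. Performance Analysis

**Theorem 5.1 (Minimax Law):** There are absolute constants $c,C,C_0>0$ with the following property. Let Assumptions 1, 2, and 4 hold, and suppose that
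$$S\ge C_0p^2\ell,\qquad \eta T\ge C_0Np^4\ell^2/\gamma^2.\tag{9}$$
Then
$$c\,\frac{Np}{\gamma^2T}\Big(1+\frac D{SK}\Big)\le\varepsilon^*\le C\,\frac{Np}{\gamma^2T}\Big(1+\frac D{SK}\Big),\tag{10}$$
and Algorithm 2 attains the upper bound.

*Proof:* See Appendix C. ∎

The factor $Np/(\gamma^2T)$ is the centralized rate [11]. For fixed $p$, the burn-in exceeds only by $O(\ell^2)$ the sample size at which the rate in (10) drops below one.

Two consequences hold under (9). First, one exchange per sample and $O(D+p^2\ell)$ bits per node give the centralized rate on any graph. Second, an algorithm that keeps $O(p^2)$ words per node needs $K\ge cD/(p^2\ell)$ to attain that rate uniformly. This applies to word-precision implementations of the algorithms in [1], and to any accelerated or bias-corrected variant with comparable memory.

## VI. CONCLUSION

In the model studied here, the statistical cost of decentralization is the cost of storing measurements until distant ones can be compared with them. Under (9), this cost is a factor of order $1+D/(SK)$ in the worst case. For a single source with a known gain profile, it is given up to logarithms by the cut conditions (6).

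The lower bounds cover slotted gossip, but the matching algorithms use routing on a known static graph. We have not removed the logarithmic gap in Theorem 4.1, extended that theorem to several sources, or treated drifting subspaces.

## APPENDIX A

*Proof of Lemma 3.1:* We begin with a standard fact (cf. [17]). Let $\mathbf x$ be a standard Gaussian vector independent of a $\sigma$-field $\mathcal F$. Let $\Pi$ be a $b$-bit function of $\mathbf x$ and of $\mathcal F$-measurable variables. Then
$$\mathbb E\big\|\mathbb E[\mathbf x\mid\mathcal F,\Pi]\big\|^2\le2b.\tag{11}$$
To see this, condition on $\mathcal F$. If a value of $\Pi$ has probability $q$ and gives conditional mean $\boldsymbol\mu$, then Jensen's inequality yields
$$e^{\|\boldsymbol\mu\|^2}\le q^{-1}\mathbb Ee^{\boldsymbol\mu^T\mathbf x}=q^{-1}e^{\|\boldsymbol\mu\|^2/2}.$$
Thus $\|\boldsymbol\mu\|^2\le2\ln(1/q)$, and averaging over $\Pi$ proves (11).

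*Step 1: The score.* By hypothesis, the data can be generated as
$$\mathbf r_t=\mathbf c_t+\sqrt\nu\,\mathbf x_t+\boldsymbol\Sigma^{1/2}\mathbf y_t,$$
with all terms independent. Here $\mathbf x_t$ and $\mathbf y_t$ are standard Gaussian on the coordinates $A_0$ and $F$, respectively. The vector $\mathbf c_t$ is Gaussian with covariance $\mathbf R-\nu\mathbf I_{A_0}-\boldsymbol\Sigma$.

Write $\mathbf v_i=\boldsymbol\Sigma^{1/2}\mathbf a_i$ with $\|\mathbf a_i\|\le1$ and $\mathbf a_i$ supported on $F$. Giving $x_t(i)$ and $\mathbf y_t$ the cross-covariance $\epsilon\mathbf a_i/\sqrt\nu$ produces exactly the perturbation that defines $J_i(\mathbf v_i)$. The score of the latent variables at $\epsilon=0$ is
$$\xi_i=\nu^{-1/2}\sum_tx_t(i)\,\mathbf a_i^T\mathbf y_t.$$
Hence $J_i(\mathbf v_i)=\mathbb E\big(\mathbb E[\xi_i\mid\mathbf m,\omega]\big)^2$.

*Step 2: A record that determines the final state.* Divide the rounds into $\lceil KT/L\rceil$ blocks of length at most $L$. Let $\Pi_j$ list the states of $A\cap B$ at the end of block $j$, together with the states of $\partial A\cap B$ in every round of that block. It has at most
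$$b=S\big(|A\cap B|+L|\partial A\cap B|\big)$$
bits. Let $\mathcal F_0$ be generated by $\omega$ and all the $\mathbf c_t$. Let $\mathcal F_j$ be generated by $\mathcal F_{j-1}$, $\Pi_j$, and the $\mathbf y_t$ of block $j$.

We claim that all states at the end of block $j$ are $\mathcal F_j$-measurable. Assume this for $j-1$. By (1), information moves at most one hop per round. During block $j$, the states outside $B$ therefore do not depend on that block's $\mathbf x_t$, so they are $\mathcal F_j$-measurable. Together with $\Pi_j$, they give the states of $\partial A$ throughout the block and the states of $A$ at its end.

A node outside $A$ has all its neighbors in $(\mathcal N\setminus A)\cup\partial A$, and its measurements do not involve $\mathbf x_t$. The states outside $A$ can thus be computed round by round. This proves the claim.

*Step 3: The record is formed without the current far data.* Since $d(B,F)>L$, the record $\Pi_j$ is a function of the $\mathbf x_t$ of block $j$ and of $\mathcal F_{j-1}$-measurable variables. The $\mathbf y_t$ of block $j$ are independent of all of these. By Step 2, later records are functions of $\mathcal F_j$-measurable variables and of fresh independent variables.

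Let $\mathcal F_\infty$ be the last $\sigma$-field. It follows that, for $t$ in block $j$,
$$\mathbb E[\mathbf x_t\mid\mathcal F_\infty]=\mathbb E[\mathbf x_t\mid\mathcal F_{j-1},\Pi_j]=:\hat{\mathbf x}_t.$$
Therefore
$$\mathbb E[\xi_i\mid\mathcal F_\infty]=\nu^{-1/2}\sum_t\hat x_t(i)\,\mathbf a_i^T\mathbf y_t.$$
For $s<t$, the vector $\mathbf y_t$ is independent of $(\hat{\mathbf x}_s,\mathbf y_s,\hat{\mathbf x}_t)$, so the terms of this sum are orthogonal. Since $(\mathbf m,\omega)$ is $\mathcal F_\infty$-measurable,
$$\sum_{i\in A_0}J_i(\mathbf v_i)\le\nu^{-1}\sum_t\mathbb E\|\hat{\mathbf x}_t\|^2.$$
By (11), each block contributes at most $2b$ to the last sum. This proves (3). ∎

## APPENDIX B

### A. Proof of Lemma 4.1

All distances are measured in the tree, and we may assume that $\Delta\ge1$. Let $V_j$ be a maximal set of nodes at pairwise distances at least $2^j$. Then $V_0$ contains all nodes, and every node is at distance less than $2^j$ from $V_j$. Let $s$ be the first index with $|V_s|=1$. We have $2^s\le2\Delta$.

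For $j<s$, give each $v\in V_j$ the first $\lceil2^{j-1}\rceil$ nodes of a path from $v$ toward another point of $V_j$. For fixed $j$, these paths are disjoint. By sending words out and back along its path a bounded number of times, $v$ can delay a stream by any fixed number of rounds up to $2^{j+1}$. This uses $O(1)$ words per node. If the path has only one node, the delay is at most four and $v$ simply stores the words.

The inputs of a given round pass through stages $j=0,\dots,s-1$. Stage $j$ lasts $2^{j+1}$ rounds and moves partial sums from $V_j$ to $V_{j+1}$. Each $v\in V_j$ first delays its partial sum by $2^{j+1}-d(v,V_{j+1})$ rounds. It then sends the sum along a fixed shortest-path forest toward $V_{j+1}$.

All partial sums of the same input round that pass through a node $u$ of this forest reach it together, $d(u,V_{j+1})$ rounds before the stage ends. They are added there. Thus each stage uses $O(1)$ words per node, even when a new input arrives in every round.

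The node in $V_s$ finally broadcasts the total. There are $O(\ell)$ stages, and the lag is at most $2^{s+1}+\Delta\le5\Delta$. ∎

### B. Proof of Lemma 4.2

Split each node $i$ into $i^-$ and $i^+$, and form a flow network with the following arcs:

- from the source to $i^-$, with capacity $\varphi_{i,\rho}$;
- from $i^-$ to the sink, with capacity $SK/\rho$;
- from $i^-$ to $i^+$, with capacity $SK$;
- from $i^+$ to $j^-$ for each neighbor $j$, with infinite capacity.

Given a finite cut, let $A$ be the set of $i$ with $i^-$ on the source side. For $i\in\partial A$, the vertex $i^+$ must be on the sink side. The capacity of the cut is therefore at least
$$\sum_{i\notin A}\varphi_{i,\rho}+SK\big(|A|/\rho+|\partial A|\big)\ge\sum_i\varphi_{i,\rho},$$
by (6). By the max-flow min-cut theorem, some flow saturates all source arcs. Its decomposition into simple paths has the required properties. ∎

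### C. Proof of Theorem 4.1(a)

Fix $\mathbf h\in\mathcal H$. Since $\partial\mathbf R/\partial h_i=\mathbf e_i\mathbf h^T+\mathbf h\mathbf e_i^T$, the Fisher information about $h_i$ is $J_i(\mathbf h)$.

*Step 1: Decomposition by range.* Let $\rho_i^*$ be the smallest scale with $\sigma_i(\rho)=1$, or the largest scale if there is none. With $B(i,1/2)$ read as the empty set, define
$$\Omega_{i,\rho}=\begin{cases}B(i,\rho)\setminus B(i,\rho/2),&\rho<\rho_i^*,\\ \mathcal N\setminus B(i,\rho/2),&\rho=\rho_i^*,\\ \emptyset,&\rho>\rho_i^*.\end{cases}$$
These sets partition $\mathcal N$. Let $\mathbf v_{i,\rho}$ be the restriction of $\mathbf h$ to $\Omega_{i,\rho}$. We claim that, for every $F\supseteq\Omega_{i,\rho}$,
$$\mathbf v_{i,\rho}\mathbf v_{i,\rho}^T\preceq8\sigma_i(\rho)\,(\mathbf I_F+\mathbf h_F\mathbf h_F^T).\tag{12}$$
If $\sigma_i(\rho)<1$, then $\Omega_{i,\rho}\subseteq B(i,\rho)$, so $\|\mathbf v_{i,\rho}\|^2\le4\sigma_i(\rho)$ and (12) follows. The only other nontrivial case is $\rho=\rho_i^*$ with $\sigma_i(\rho)=1$. There $\mathbf v_{i,\rho}=\mathbf h_F-\mathbf u$, where $\mathbf u$ is the restriction of $\mathbf h$ to $F\cap B(i,\rho/2)$. Since $\|\mathbf u\|^2\le4$, we get $\mathbf v_{i,\rho}\mathbf v_{i,\rho}^T\preceq2\mathbf h_F\mathbf h_F^T+8\mathbf I_F$, as required.

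Define
$$\psi_{i,\rho}=\frac{J_i(\mathbf v_{i,\rho})}{T\sigma_i(\rho)}.$$
Using (2), and (12) with $F=\mathcal N$, we get $\psi_{i,\rho}\le16$.

*Step 2: The cut conditions.* We show that, for all $A$ and $\rho$,
$$\sum_{i\in A}\psi_{i,\rho}\le C\ell^2SK\big(|A|/\rho+|\partial A|\big).\tag{13}$$
If $\rho<16\ell$, this follows from $\psi_{i,\rho}\le16$. Otherwise, put $L=\lfloor\rho/(16\ell)\rfloor\ge\rho/(32\ell)$ and apply Property 1 at radius $2L$. The resulting trees have diameter at most $8\ell L\le\rho/2$.

Fix a tree $\mathcal T$, and put $F=\mathcal N\setminus\mathcal T$. Let $A_0$ consist of the nodes $i\in A$ that have home tree $\mathcal T$ and satisfy $\rho\le\rho_i^*$. Suppose that $A_0$ is not empty. Each $i\in A_0$ satisfies
$$B(i,2L)\subseteq\mathcal T\subseteq B(i,\rho/2).$$
Hence $d(A_0,F)>2L$ and $F\supseteq\Omega_{i,\rho}$. Also $\|\mathbf h_{\mathcal T}\|^2\le4$, because $\rho/2<\rho_i^*$. It follows that
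$$\mathbf I+\mathbf h_F\mathbf h_F^T\preceq\mathbf I+2\mathbf h\mathbf h^T+2\mathbf h_{\mathcal T}\mathbf h_{\mathcal T}^T\preceq9\mathbf R.$$
Lemma 3.1 therefore applies with $\nu=1/9$ and $\boldsymbol\Sigma=(\mathbf I_F+\mathbf h_F\mathbf h_F^T)/9$. By (12), we may use the vectors $\mathbf v_{i,\rho}/\sqrt{72\sigma_i(\rho)}$. Since $L\le D\le KT$ and $B(A_0,L)\subseteq\mathcal T$, we obtain
$$\sum_{i\in A_0}\psi_{i,\rho}\le CSK\big(|A\cap\mathcal T|/L+|\partial A\cap\mathcal T|\big).$$
Each node lies in at most $4\ell$ trees, and $\psi_{i,\rho}=0$ when $\rho>\rho_i^*$. Summing over the trees proves (13).

*Step 3: Averaging.* Let $\varphi$ be the prior mean of $\psi/(C\ell^2)$, with $C\ge16$ as in (13). The constraints are linear and do not depend on $\mathbf h$, so $\varphi$ is a holding plan. Since $\sqrt{J_i}$ is a seminorm,
$$\mathbb EJ_i(\mathbf h)\le|\mathcal D|\sum_\rho\mathbb EJ_i(\mathbf v_{i,\rho})\le C\ell^3T\,\mathcal I_i(\varphi).$$
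Now (4) gives (7). ∎

### D. Proof of Theorem 4.1(b)

*Time.* At scale $\rho$, the lags satisfy $L_i\le20\ell\rho\le40\ell D\le n$. Each phase therefore finishes within its $2n$ sampling periods. A kept value returns between $0$ and $K-1$ rounds after the corresponding $y_t$ arrives, so the two can be multiplied.

*Memory.* The tree sums use $O(\ell)$ words in each of at most $4\ell$ trees. They are exact, because the weights are powers of two in $[1/T,2]$. Together with the accumulators and the single value waiting in Step 2, they take $O(\ell^3)\le S/2$ bits.

A traveling value, with its time stamp and path label, takes one word. In a given round, a trip along a path of weight $\mu$ starts with probability at most $c_1\mu/(K\ell^2)$. The trip spends at most $L_i+1$ rounds at the last node of the path and at most two rounds at any other node. By Lemma 4.2, the expected number of traveling values at a given node in a given round is at most
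$$\frac{c_1}{K\ell^2}\Big(2SK+(20\ell\rho+1)\frac{SK}\rho\Big)\le\frac{23c_1S}\ell.$$
For small $c_1$, this is at most half the number of words that fit in $S/2$ bits. The count is a sum of independent indicators, one for each measurement. By the Chernoff bound, it overflows with probability at most $e^{-cS/\ell}$.

Take a union bound over nodes and rounds. Except with probability $C/T$, the algorithm agrees with a version that has unlimited registers. Every output lies in $[g_i,2g_i]$, so overflow adds at most $Cg_i^2/T$ to the error. This is within the bound (8), since $\mathcal I_i\le2\ell$.

*Error.* Consider the version with unlimited registers. Put $a=\sum_{j\in\mathcal T}w_jh_j\in[\theta,4\theta]$. By (5), $\mathbb E\hat\alpha=a^2$, $\mathbb E\hat\beta=ah_i$, and
$$\operatorname{Var}\hat\alpha\le\frac{C(\theta+\theta^2)^2}n,\qquad\operatorname{Var}\hat\beta\le\frac{C(\theta+\theta^2)}{qn}.$$
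Let $\hat a=\sqrt{\max\{\hat\alpha,\theta^2\}}$. Then $\hat a\ge\theta$ and $|\hat a-a|\le|\hat\alpha-a^2|/\theta$. Consequently,
$$\mathbb E\Big(\frac{\hat\beta}{\hat a}-h_i\Big)^2\le\frac{C(1+1/\theta)}{qn}+\frac{Cg_i^2(1+1/\theta)^2}n\le\frac C{qn\,\sigma_i(\rho)}.$$
The last step uses $g_i^2\le\sigma_i(\rho)\le\min\{1,\theta\}$.

By the choice of phase, $\varphi_{i,\rho}\sigma_i(\rho)\ge\mathcal I_i/(2\ell)$, so the right side is at most $C\ell^4/(T\mathcal I_i)$. Projection onto $[g_i,2g_i]$ cannot increase the error, and it also bounds the error by $g_i^2$. This proves (8). ∎

### E. Proof of Corollary 4.1

Up to factors depending on $k$,
$$\sigma_i(\rho)\asymp\min\{1,Ng^2\}\,\min\{1,(\rho/\rho_0)^k\}.$$
The array $\varphi_{i,\rho}=\min\{1,SK/\rho\}$ is a holding plan. The smallest scale $\rho\ge\rho_0$ already gives $\mathcal I_i(\varphi)\ge\mathcal I^*/C_k$, so (8) proves the upper bound.

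Conversely, take $A=\mathcal N$ in (6). For any plan, the average of $\varphi_{i,\rho}$ over the nodes is at most $\min\{1,SK/\rho\}$. Moreover,
$$\min\{1,SK/\rho\}\,\min\{1,(\rho/\rho_0)^k\}\le\min\{1,SK/\rho_0\}.$$
The average of $\mathcal I_i(\varphi)$ is therefore at most $C_k\ell\,\mathcal I^*$. The lower bound follows from (7) and Jensen's inequality. ∎

## APPENDIX C

### A. Proof of the Lower Bound in Theorem 5.1

*Step 1: Two sets of nodes.* We choose disjoint sets $F$ and $A_0$ with $|F|=p$ and $|A_0|\ge N/2$. If $D\le SK$, any choice will do.

If $D>SK$, then (9) gives $D\ge\max\{16,4p\}$. Take two nodes at distance $D$. Every node is at distance at least $D/2$ from one of them. Hence one of the two, say $u$, is at distance at least $D/2$ from all nodes of a set $A_0$ with $|A_0|\ge N/2$. Let $F$ consist of the first $p$ nodes of a shortest path from $u$ to the other. Then $d(A_0,F)>D/4$.

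*Step 2: A family of covariances.* For $\mathbf Z\in\mathbb R^{A_0\times F}$ with $\|\mathbf Z\|_F\le1/4$, put
$$\mathbf M_Z=\mathbf I_F+\sum_{i\in A_0,\,j\in F}Z_{ij}(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T),\qquad\mathbf R_Z=\tfrac12\mathbf I+\gamma\mathbf M_Z.$$
The singular value decomposition of $\mathbf Z$ splits $\mathbf M_Z$ into a zero block and $p$ blocks $\begin{pmatrix}1&s\\s&0\end{pmatrix}$ with $0\le s\le1/4$. Each such block has one eigenvalue in $[1,1+s]$ and one in $[-s,0]$. Its top eigenvector makes an angle of at most $s$ with the first axis. Thus $\mathbf R_Z$ satisfies Assumption 4 and $\mathbf R_Z\succeq\mathbf I/4$. Its principal projector satisfies $\|\mathbf P_Z-\mathbf I_F\|\le1/4$ in operator norm.

Let $\mathbf E=\mathbf M_Z-\mathbf M_{Z'}$, and write $[\cdot,\cdot]$ for the commutator. We have
$$\|[\mathbf E,\mathbf I_F]\|_F=\|\mathbf E\|_F,\qquad[\mathbf E,\mathbf P_Z]=-[\mathbf M_{Z'},\mathbf P_Z-\mathbf P_{Z'}].$$
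It follows that
$$\tfrac12\|\mathbf E\|_F\le\|[\mathbf E,\mathbf P_Z]\|_F\le4\|\mathbf P_Z-\mathbf P_{Z'}\|_F.\tag{14}$$

*Step 3: Information.* The information about $Z_{ij}$ is $\gamma^2J_i(\mathbf e_j)$, which is at most $32\gamma^2T$ by (2).

If $D>SK$, apply Lemma 3.1 for each $j\in F$, with $A=\mathcal N$, $L=\lfloor D/8\rfloor$, $\nu=1/4$, $\boldsymbol\Sigma=\mathbf I_F/4$, and $\mathbf v_i=\mathbf e_j/2$. Since $KT\ge L$, this gives
$$\sum_{i\in A_0}J_i(\mathbf e_j)\le CNT\,\frac{SK}D.$$
In both cases, the average information over the $M=p|A_0|$ entries of $\mathbf Z$ is at most $\bar J=C\gamma^2\eta T$.

*Step 4: Error.* Give the entries of $\mathbf Z$ independent squared-cosine priors on $[-\delta,\delta]$, with $\delta^2=\pi^2/\bar J$. By (9), $\|\mathbf Z\|_F\le1/4$ on this cube. Let $\hat{\mathbf Z}$ be a point of the cube whose projector is nearest to $\hat{\mathbf P}$. By (14) and the triangle inequality,
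$$X:=\|\hat{\mathbf Z}-\mathbf Z\|_F^2\le256\,\mathrm{err}.$$
By (4) and Jensen's inequality, $\mathbb EX\ge M/(2\bar J)$. Also, $X\le4\pi^2M/\bar J$ always. Therefore
$$\Pr\Big(X\ge\frac M{4\bar J}\Big)\ge\frac1{16\pi^2}>10^{-3}.$$
The same inequality holds for some fixed $\mathbf Z$ in the cube. Hence
$$\varepsilon^*\ge\frac{M}{1024\bar J}\ge\frac{cNp}{\gamma^2\eta T}.$$
Finally, $1/\eta$ is within a factor of two of $1+D/(SK)$. ∎

### B. Proof of the Upper Bound in Theorem 5.1

We exclude five events, each of probability at most $\alpha=2\cdot10^{-4}$. The constant $C_0$ in (9) is chosen last.

*Step 1: Resources.* The sums for one epoch are pipelined. A node at depth $d$ forms its partial sum for the $s$th stored snapshot $s+D-d$ rounds after collection ends, and the root broadcasts each total. This takes $O(p)$ words per node and at most $b+2D\le3D$ rounds, so it fits in the epoch. Computing $\mathbf V^T\mathbf V$ takes $O(p^2)$ words. All these sums are exact in fixed-point arithmetic, and by (9) they fit in $S/2$ bits.

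Since $\mathbb Ee^{|\tilde r_t(i)|+2}\le C$, a buffer of $b$ unary codes exceeds $S/2$ bits with probability at most $C^be^{-S/2}$. For small $c_2$, this is at most $e^{-S/4}$. By a union bound, overflow of any kind has probability at most $\alpha$. This is the first excluded event, and from now on we analyze the algorithm with unlimited registers.

By (9), $n\ge C'Np^4k^2$, where $C'$ grows with $C_0$. The batch sizes therefore satisfy
$$\sum_jn_j\le n,\qquad n_j\ge\frac n{4k}\ge N\ge b,\qquad n_j\ge\frac{\gamma n}8\Big(1-\frac\gamma4\Big)^{k-j}.\tag{15}$$
Batch $j$ takes at most $3n_j/b$ epochs. Since $b/\lceil D/K\rceil\ge c\eta$, all batches finish within $T$ sampling periods when $c_3$ is small.

*Step 2: Initialization.* Let $\mathbf U$ and $\mathbf U_\perp$ be orthonormal eigenbases of the principal subspace and of its complement. Define
$$\mathbf Z(\mathbf Q)=\mathbf U_\perp^T\mathbf Q(\mathbf U^T\mathbf Q)^{-1},\qquad z(\mathbf Q)=\|\mathbf Z(\mathbf Q)\|_F^2.$$
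The number $z$ is the sum of the squared tangents of the principal angles. It depends only on the column space, and $\mathrm{err}\le z$.

For the initial Gaussian matrix, $\|(\mathbf U^T\mathbf Q)^{-1}\|_F^2$ is the sum of the inverse squared distances from each row of $\mathbf U^T\mathbf Q$ to the span of the others. Each distance is the modulus of a standard Gaussian variable. A union bound shows that the sum is at most $Cp^3$ with probability at least $1-\alpha/2$.

The matrix $\mathbf U_\perp^T\mathbf Q$ is independent of $\mathbf U^T\mathbf Q$. By Markov's inequality, the initial value satisfies $z_0\le C_1Np^3$ outside a second event of probability $\alpha$. Put $\bar z=(C_1Np^3+1)/\alpha$.

Rounding has a negligible effect. For an orthonormal matrix with $z\le\bar z$, we have $\|(\mathbf U^T\mathbf Q)^{-1}\|^2\le1+\bar z$. For such a matrix, and for the initial matrix, both $\mathbf Q$ and $(\mathbf U^T\mathbf Q)^{-1}$ thus have norm $2^{O(\ell)}$. The derivative of $z$ then has norm $2^{O(\ell)}$ in a neighborhood of radius $2^{-O(\ell)}$. With a large enough constant in the word length, rounding changes $z$ by at most $1/T$.

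*Step 3: One batch.* Condition on the current $\mathbf Q$, and suppose that $z=z(\mathbf Q)\le\bar z+1$. Put $\mathbf Z=\mathbf Z(\mathbf Q)$ and $\mathbf W=\mathbf U+\mathbf U_\perp\mathbf Z$, so that $\|\mathbf W\|_F^2=p+z$. Let $\boldsymbol\Lambda_1,\boldsymbol\Lambda_2$ be the eigenvalue blocks of $\tilde{\mathbf R}$ on $\mathbf U,\mathbf U_\perp$. Let $\mathbf E$ be the average of $\tilde{\mathbf r}_t\tilde{\mathbf r}_t^T-\tilde{\mathbf R}$ over the batch. Define
$$\bar{\mathbf Z}=\boldsymbol\Lambda_2\mathbf Z\boldsymbol\Lambda_1^{-1},\qquad\mathbf H=\mathbf U^T\mathbf E\mathbf W\boldsymbol\Lambda_1^{-1},\qquad\mathbf G=\mathbf U_\perp^T\mathbf E\mathbf W\boldsymbol\Lambda_1^{-1}.$$
The eigenvalues of $\tilde{\mathbf R}$ lie in $[1/4,5/4]$, so $\|\bar{\mathbf Z}\|_F^2\le(1-4\gamma/5)z$. The matrices $\mathbf H$ and $\mathbf G$ have mean zero. Applying (5) entry by entry gives
$$\mathbb E\|\mathbf H\|_F^2\le\frac{Cp(p+z)}{n_j},\qquad\mathbb E\|\mathbf G\|_F^2\le\frac{CN(p+z)}{n_j}.\tag{16}$$

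The matrix $\mathbf V$ has the same column space as $(\tilde{\mathbf R}+\mathbf E)\mathbf W$. Put $\boldsymbol\Delta=\mathbf G-\bar{\mathbf Z}\mathbf H$, which has mean zero. On the event $\mathcal E_j=\{\|\mathbf H\|_F\le1/2\}$,
$$\mathbf Z(\mathbf V)=(\bar{\mathbf Z}+\mathbf G)(\mathbf I+\mathbf H)^{-1}=\bar{\mathbf Z}+\boldsymbol\Delta(\mathbf I+\mathbf H)^{-1}.$$
Expand the squared norm, using $(\mathbf I+\mathbf H)^{-1}=\mathbf I-\mathbf H(\mathbf I+\mathbf H)^{-1}$ in the cross term. On $\mathcal E_j$, this gives
$$z(\mathbf V)\le\|\bar{\mathbf Z}\|_F^2+2\langle\bar{\mathbf Z},\boldsymbol\Delta\rangle+6\|\boldsymbol\Delta\|_F^2+2z\|\mathbf H\|_F^2.$$
The right side is nonnegative everywhere, so we may take its full expectation. By (16),
$$\mathbb E[z(\mathbf V)\mathbf 1_{\mathcal E_j}]\le\Big(1-\frac{4\gamma}5\Big)z+\frac{C(N+pz)(p+z)}{n_j}\le\Big(1-\frac\gamma2\Big)z+\frac{CNp}{n_j}.\tag{17}$$
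The last step holds because $k\ge1/\gamma$ and, by (15), $n_j/(kp\bar z)$ is as large as we wish. For the same reason, (16) gives $\Pr(\mathcal E_j^c)\le\alpha/k$.

*Step 4: All batches.* Let $z_j$ be the value after batch $j$, before rounding. Put $Y_j=z_j$ if $\mathcal E_1,\dots,\mathcal E_j$ all occur and $z_0,\dots,z_{j-1}\le\bar z$. Put $Y_j=0$ otherwise. The rounding error $1/T$ is at most $Np/n_j$, so (17) gives
$$\mathbb E[Y_j\mid\text{past}]\le(1-\gamma/2)Y_{j-1}+CNp/n_j.\tag{18}$$
By (15), $\sum_jCNp/n_j\le1$. The process $Y_j+\sum_{s>j}CNp/n_s$ is a nonnegative supermartingale. Hence some $Y_j$ exceeds $\bar z$ with probability at most $(z_0+1)/\bar z\le\alpha$. This is the third excluded event. The fourth is that some $\mathcal E_j$ fails while all earlier values are at most $\bar z$. Outside these events, $z_k=Y_k\le\bar z$.

Iterating (18) and using (15), we get
$$\mathbb EY_k\le e^{-2\ell}C_1Np^3+\frac{CNp}{\gamma n}\sum_{s\ge0}\Big(\frac{1-\gamma/2}{1-\gamma/4}\Big)^s\le\frac{CNp}{\gamma^2n}.$$
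By Markov's inequality, $Y_k\le CNp/(\alpha\gamma^2n)$ outside a fifth event of probability $\alpha$. Since $n=c_3\eta T$, we conclude that $\mathrm{err}\le CNp/(\gamma^2\eta T)$ with probability at least $1-10^{-3}$. ∎
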